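# THE TYPICAL ORDER OF CONVERGENCE OF SELF-SCALING VARIABLE METRIC ALGORITHMS WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

This paper determines what self-scaling costs in order of convergence, for exact line search near a minimum with positive definite Hessian of a smooth function of $n\ge2$ variables. Every algorithm in Oren's two-parameter class has order at least $\tau_n$, the positive root of $t^n=t+1$. If the third derivative at the minimum is not zero and the parameters are fixed in advance, then for almost every initial matrix the order is exactly $\tau_n$, from a set of starting points having density one at the minimum. For $n\ge3$ the DFP algorithm has a higher order from the same points. As the required accuracy increases, the ratio of the iteration counts becomes at least $(1-o(1))\log_2n$, where $o(1)$ refers to large $n$. Scaling only once every $m$ steps, for a suitable $m>n$, secures the same logarithmic gain.

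## 1. Introduction

On a quadratic function the DFP algorithm recovers the inverse Hessian in $n$ steps. The self-scaling variable metric (SSVM) algorithms of Oren and Luenberger [9] give this up in return for a monotone decrease of a condition number. Oren [8, §5] calls these two features Property 1 and Property 2. He argues heuristically that the first loses importance as $n$ grows, and his experiments support this view. On a quadratic the exchange costs nothing, since both kinds of algorithm terminate. We ask what it costs on other functions, when the cost is measured by the order of convergence.

The class introduced in [8] uses the expressions

$$\gamma^\varphi(D,p,q)=(1-\varphi)\frac{p'q}{q'Dq}+\varphi\frac{p'D^{-1}p}{p'q},\tag{1}$$

$$U^\theta(D,p,q)=D-\frac{Dqq'D}{q'Dq}+\theta vv',\qquad v=(q'Dq)^{1/2}\left(\frac p{p'q}-\frac{Dq}{q'Dq}\right).\tag{2}$$

**Algorithm 1 (SSVM).** Given $x_0\in E^n$ and a positive definite symmetric $D_0$, repeat the following for $k=0,1,\dots$ while $g_k=\nabla f(x_k)\ne0$.

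*Step 1.* Let $\alpha_k$ be the first local minimum of $f(x_k-\alpha D_kg_k)$ over $\alpha\ge0$. Put $p_k=-\alpha_kD_kg_k$, $x_{k+1}=x_k+p_k$ and $q_k=g_{k+1}-g_k$.

*Step 2.* Select $\varphi_k,\theta_k\in[0,1]$ and put $\gamma_k=\gamma^{\varphi_k}(D_k,p_k,q_k)$.

*Step 3.* Put $D_{k+1}=\gamma_kU^{\theta_k}(D_k,p_k,q_k)+p_kp_k'/p_k'q_k$.

We call such an iteration a *scaled* step. An *unscaled* step uses $\gamma_k=1$ instead. By Dixon's theorem [6], the points generated by unscaled steps do not depend on the $\theta_k$. They are therefore those of both the DFP algorithm ($\theta_k=0$) and the BFGS algorithm ($\theta_k=1$).

Throughout, $n\ge2$ and $f$ is infinitely differentiable near a point $x^*$ at which $\nabla f=0$ and $H=\nabla^2f(x^*)$ is positive definite. The point $x_0$ is near $x^*$. We measure the error by $e_k=(g_k'H^{-1}g_k)^{1/2}$, which is comparable to $|x_k-x^*|$, and put $e_k=0$ after termination. A run has *order at least* $\tau$ if $e_k\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$. It has *order exactly* $\tau$ if $\tau^{-k}\log(1/e_k)$ has a finite positive limit, in which case $\log e_{k+1}/\log e_k\to\tau$.

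Let $\tau_n$ be the positive root of $t^n=t+1$. Since $2<\tau_n^n<2\tau_n$,

$$2^{1/n}<\tau_n<2^{1/(n-1)}.\tag{3}$$

The main results are as follows.

1. From points close enough to $x^*$, Algorithm 1 has order at least $\tau_n$, however the parameters are selected (§2).

2. Suppose that $\nabla^3f(x^*)\ne0$. For almost every $D_0$ there is an open set of starting points from which the order is exactly $\tau_n$, however the parameters are selected. We obtain the asymptotic error constants explicitly (§3).

3. If in addition the parameters are fixed in advance, the order is exactly $\tau_n$ from a set of starting points of density one at $x^*$ (§4).

4. For $n\ge3$ the DFP algorithm has a higher order than $\tau_n$ from all points close enough to $x^*$. For $n\geq4$ so does an algorithm that scales once every $n+2$ steps (§5).

The earlier order estimate for this class is the $n$-step quadratic convergence proved by Baptist and Stoer [2], following Burmeister's result [4] for the DFP algorithm. It gives the lower bound $2^{1/n}$. Shanno and Phua [14] found by experiment that scaling only at the start is often preferable. The closest negative result is that of Nocedal and Yuan [7]. They constructed an example in which the step sizes needed for superlinear convergence of the self-scaling BFGS method tend alternately to $2$ and $1/2$. That result concerns the length of the steps, which an exact line search corrects. We show that periodic step sizes are typical in every dimension, and that for $n\geq3$ they are accompanied by a loss of order which the line search does not correct. Al-Baali [1] recovers superlinear convergence with inexact searches by restricting the scaling factor, and his methods are not treated here.

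For unscaled algorithms, bounds by products of errors were studied by Schuller [13], Ritter [11] and Powell [10]. The bound $e_{k+n}=O(e_{k+n-1}e_k)$ considered in that literature needs additional assumptions, as Xu and Hu [15] have shown. In §5 we therefore prove a weaker estimate that needs none.

## 2. A Bound Valid for All Parameters

In this section we write a step in a normalized form and prove the lower bound on the order. Algorithm 1 commutes with affine changes of the variables, so we assume from now on that $x^*=0$ and $H=I$. Then $e_k=|g_k|$, and $D_k$ plays the role of the matrix $R_k$ of [8]. We write $a\asymp b$ when $a/b$ lies between two positive constants. The letter $C$ denotes constants that do not depend on $k$ or on the parameters, and $z_k=p_k/|p_k|$.

We take $x_0$ in a small convex component of a level set of $f$, on which the Hessian is close to $I$. All iterates stay there, $|x_k|\asymp e_k$, and

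$$A_k=\int_0^1\nabla^2f(x_k+tp_k)\,dt-I=O(e_k).$$

Put $\mu_{-1}=1$, $\mu_k=1/(\gamma_0\cdots\gamma_k)$ and $M_k=\mu_{k-1}D_k$. Omitting the index $k$, and writing $+$ for $k+1$, we can express a step as

$$p=-\beta Mg,\qquad\beta=\frac{g'Mg}{g'M(I+A)Mg},\qquad q=(I+A)p,\qquad g_+=g+q,\tag{4}$$

$$M_+=U^\theta(M,p,q)+\mu\,\frac{pp'}{p'q}.\tag{5}$$

In a scaled step $\mu=1/\gamma^\varphi(M,p,q)$, and in an unscaled step $\mu_k=\mu_{k-1}$. In both cases

$$p'g_+=0,\qquad M_+q=\mu p,\qquad\alpha_k=\mu_{k-1}\beta_k,\qquad\gamma_k=\mu_{k-1}/\mu_k.\tag{6}$$

We use Theorems 1 and 2 of [8] in the following form. Let $J$ be the interval spanned by the eigenvalues of $(I+A)^{1/2}M(I+A)^{1/2}$. Then $1/\gamma^\varphi(M,p,q)\in J$, and the eigenvalues of $(I+A)^{1/2}M_+(I+A)^{1/2}$ are $\mu$ and $n-1$ numbers in $J$. The next proposition follows from this by the bounded deterioration argument of [3].

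PROPOSITION 1. *For every $\Lambda\ge1$ there are $\epsilon>0$ and $\nu<1$ with the following property. Suppose that $e_0\le\epsilon$ and that the eigenvalues of $D_0$ lie in $[1/\Lambda,\Lambda]$. Then, for any mixture of scaled and unscaled steps, $\mu_k$ and the eigenvalues of $M_k$ lie in $[1/(2\Lambda),2\Lambda]$, and $e_{k+1}\le\nu e_k$.*

PROOF. Let $J_k$ be the interval spanned by $\mu_{k-1}$ and the eigenvalues of $M_k$. By the result just quoted, each endpoint moves outward from $J_k$ to $J_{k+1}$ by at most the factor $(1+\|A_k\|)/(1-\|A_k\|)$.

While $J_k\subset[1/(2\Lambda),2\Lambda]$, the cosine of the angle between $g_k$ and $M_kg_k$ is at least $1/(4\Lambda^2)$. For $A=0$, the vector $g_+$ in (4) is the projection of $g$ orthogonal to $Mg$. Hence

$$e_{k+1}\le\left[(1-1/(16\Lambda^4))^{1/2}+O(e_k)\right]e_k\le\nu e_k.$$

Thus $\sum\|A_k\|\le Ce_0$ over these steps. For small $\epsilon$ the product of the above factors is less than $2$, and the result follows by induction.

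Under these hypotheses $\beta_k\asymp1$ and $|p_k|\asymp|q_k|\asymp p_k'q_k/e_k\asymp e_k$.

THEOREM 1. *Under the hypotheses of Proposition 1,*

$$e_{k+n}\le Ce_ke_{k+1}\quad\text{for all }k,\tag{7}$$

*and the order is at least $\tau_n$.*

PROOF. We may assume that $e_{k+n}>0$. Fix $i$, and for $j>i$ put

$$S_j=|z_i'g_j|+e_j\,|(M_j-\mu_iI)z_i|.$$

By (6), $z_i'g_{i+1}=0$ and $(M_{i+1}-\mu_iI)z_i=-M_{i+1}A_iz_i$. Hence $S_{i+1}\le Ce_ie_{i+1}$.

For $j>i$ we have $|z_i'p_j|=\beta_j|z_i'M_jg_j|\le CS_j$. Also $q_j=p_j+O(e_j^2)$ and $e_j^2\le e_ie_{i+1}$. Therefore $z_i'q_j$, $z_i'g_{j+1}$ and $z_i'M_jq_j$ are all $O(S_j+e_ie_{i+1})$. By (2) and (5), $M_{j+1}-M_j$ is a combination, with bounded coefficients, of outer products of $p_j/e_j$ and $M_jq_j/e_j$. It follows that

$$S_{j+1}\le C(S_j+e_ie_{i+1}).$$

Consequently $|z_i'z_j|\le Ce_ie_{i+1}/e_j$ for $i<j\le i+n$.

The Gram matrix of the $n+1$ unit vectors $z_k,\dots,z_{k+n}$ is singular, so $|z_i'z_j|\ge1/n$ for some $k\le i<j\le k+n$. For this pair,

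$$e_{k+n}\le e_j\le Ce_ie_{i+1}\le Ce_ke_{k+1},$$

which proves (7). With the constant of (7), the numbers $\ell_k=-\log(Ce_k)$ are eventually positive and satisfy $\ell_{k+n}\ge\ell_k+\ell_{k+1}$. Induction gives $\ell_k\ge c\tau_n^k$ for large $k$.

## 3. Cyclic Runs

We now show that (7) can be reversed for Algorithm 1. Let $T[\cdot,\cdot,\cdot]$ denote the third derivative of $f$ at the minimum, regarded as a symmetric trilinear form.

DEFINITION 1. A positive definite symmetric matrix is *regular* if its eigenvalues are distinct and its unit eigenvectors satisfy $T[\xi_i,\xi_i,\xi_j]\ne0$ for all $i\ne j$.

PROPOSITION 2. *There is a polynomial $\chi$ in the entries of $M$ such that a positive definite $M$ is regular if and only if $\chi(M)\ne0$. If $T\ne0$, almost every positive definite matrix is regular.*

PROOF. Let $\lambda_i$ be the eigenvalue corresponding to $\xi_i$, and put $d_i=\prod_{l\ne i}(\lambda_i-\lambda_l)$. Then $\prod_{l\ne i}(M-\lambda_lI)=d_i\xi_i\xi_i'$. Hence

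$$\chi=\prod_{i\ne j}d_i^2d_j\,T[\xi_i,\xi_i,\xi_j]^2$$

is a polynomial in the entries of $M$ and the $\lambda_l$, symmetric in the latter. It is therefore a polynomial in $M$, and it has the stated property.

Each $T[\xi_i,\xi_i,\xi_j]$ is an analytic function on the connected manifold of positively oriented orthonormal bases. If one of them vanished identically, the cubic form $T[\xi,\xi,\xi]$ would be constant on the unit sphere. Being odd, it would vanish. Thus for $T\ne0$ some basis makes all these functions nonzero, and $\chi\not\equiv0$.

The next proposition describes a scaled step when $g$ is close to an eigenvector of $M$. It controls the small components of the gradient individually, which the proof of Theorem 2 requires.

PROPOSITION 3. *Let $M^\circ$ be positive definite with distinct eigenvalues, and choose smooth branches of the eigenvalues and unit eigenvectors near $M^\circ$. Consider a scaled step (4), (5) with $M$ near $M^\circ$. Denote the branches at $M$ by $\lambda_j,\xi_j$ and those at $M_+$ by $\lambda_j^+,\xi_j^+$. Put $c_j=\xi_j'g$ and $c_j^+=(\xi_j^+)'g_+$. Suppose that $a=\|A\|$ and, for some $i$, $r=\max_{j\ne i}|c_j/c_i|$ are sufficiently small. Then, uniformly in $\varphi,\theta\in[0,1]$,*

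$$\|M_+-M\|+|\mu-\lambda_i|+|\beta-1/\lambda_i|+|p/c_i+\xi_i|=O(r+a),\tag{8}$$

$$c_j^+=\left(1-\lambda_j/\lambda_i+O(r)\right)c_j+O(a|c_i|)\qquad(j\ne i),\tag{9}$$

$$c_i^+=\sum_{j\ne i}\left(\frac{\lambda_j}{\lambda_j-\lambda_i}\,\xi_j'A\xi_i+O(a(r+a))\right)c_j^+.\tag{10}$$

PROOF. By homogeneity we may take $c_i=1$. All quantities in (4) and (5) are smooth functions of $(M,g,A,\varphi,\theta)$. At $g=\xi_i$, $A=0$ we have

$$\beta=1/\lambda_i,\quad p=q=-\xi_i,\quad\mu=\lambda_i,\quad v=0,\quad M_+=M,\quad g_+=0.$$

This gives (8).

Replacing $A$ by $0$ changes $c_j^+$ by $O(a)$, so it suffices to prove (9) for $A=0$. If $c_j=0$, then $g$, $p$, $q$ and $Mq$ are orthogonal to $\xi_j$. In that case $M_+\xi_j=\lambda_j\xi_j$, so $\xi_j^+=\xi_j$ and $c_j^+=0$. Hence $c_j^+$ is $c_j$ times a smooth function, whose value at $g=\xi_i$ is $\partial c_j^+/\partial c_j$. Since $g_+=0$ at that point, the variation of $\xi_j^+$ does not contribute to this derivative. From $\xi_j'g_+=(1-\beta\lambda_j)c_j$, the derivative equals $1-\lambda_j/\lambda_i$. This proves (9).

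By (6), $M_+(I+A)p=\mu p$. Multiplying by $\xi_j^+$ yields

$$(\xi_j^+)'p=\frac{\lambda_j^+}{\mu-\lambda_j^+}\,(\xi_j^+)'Ap\qquad(j\ne i).$$

Substitute this into $0=p'g_+=\sum_j\big((\xi_j^+)'p\big)c_j^+$ and solve for $c_i^+$. Using (8), we obtain (10).

Equation (10) says that a step along $\xi_i$ leaves a small residue in that direction. By (9), a later step along $\xi_j$ multiplies this residue by about $1-\lambda_i/\lambda_j$. Property 1 would make these factors small. Self-scaling does not, because by (8) the matrix hardly changes. The following definition identifies states in which this situation perpetuates itself.

DEFINITION 2. Let $M$ have distinct eigenvalues. Let $w_0\ge\dots\ge w_{n-1}$ be the absolute values of the components of $g$ along its unit eigenvectors, and put $w_n=w_0^2$. Define

$$h(M,g)=\max_{1\le j\le n}w_j/w_{j-1},$$

with $h=\infty$ if $w_{n-1}=0$.

THEOREM 2. *Let $M^\circ$ be regular. There is $\delta>0$ such that, if $\|D_0-M^\circ\|\le\delta$ and $h(D_0,g_0)\le\delta$, then for every selection of the parameters Algorithm 1 does not terminate and has the following properties.*

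(a) *$M_k$ converges to a regular matrix. Its eigenvalues $\lambda_j$ and unit eigenvectors $\xi_j$ can be numbered, with period $n$ in $j$, so that*

$$|z_k'\xi_k|\to1,\qquad\alpha_k-\lambda_{k-1}/\lambda_k\to0,\qquad\gamma_k-\lambda_{k-1}/\lambda_k\to0.$$

(b) *The errors satisfy*

$$e_{k+n}=(1+o(1))\,\frac{|T[\xi_k,\xi_k,\xi_{k+1}]|}2\prod_{j=2}^{n-1}\left|1-\frac{\lambda_k}{\lambda_{k+j}}\right|\;e_ke_{k+1}.\tag{11}$$

(c) *The order is exactly $\tau_n$.*

*Moreover, all $M_k$ lie in a fixed compact set of regular matrices. For all $k\ge0$ and $0\le j<n$,*

$$w_j(M_k,g_k)\asymp e_{k+j},\qquad e_{k+n}\asymp e_ke_{k+1},\tag{12}$$

*with constants depending only on $f$ and $M^\circ$.*

PROOF. Fix a small closed ball $\mathcal N$ about $M^\circ$ consisting of regular matrices. Number the eigenvector branches so that $|\xi_j(D_0)'g_0|$ decreases for $j=0,\dots,n-1$, and extend the numbering periodically. Define

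$$w_{k,j}=|\xi_{k+j}(M_k)'g_k|\quad(0\le j<n),\qquad w_{k,n}=w_{k,0}^2,$$

$$\rho_{k,j}=w_{k,j}/w_{k,j-1}\quad(1\le j\le n),\qquad h_k=\max_j\rho_{k,j}.$$

Suppose that $M_k\in\mathcal N$ and that $h_k$ is small. The product of the $\rho_{k,j}$ equals $w_{k,0}$. Hence $e_k=(1+O(h_k))w_{k,0}=O(h_k)$, and Proposition 3 applies with $i=k$ and $r+a=O(h_k)$. In (13) and (14) below, eigenvalues and eigenvectors are those of $M_k$.

The last term of (9) is $O(w_{k,n})$, which is $O(h_kw_{k,j})$ for $j<n$. Therefore

$$w_{k+1,j-1}=(1+O(h_k))\left|1-\lambda_{k+j}/\lambda_k\right|w_{k,j}\qquad(1\le j<n).\tag{13}$$

Since $x_k=g_k+O(e_k^2)$, (8) gives $x_k+p_k/2=\tfrac12(\xi_k'g_k)\xi_k+O(e_kh_k)$. By Taylor's formula,

$$\xi_j'A_k\xi_k=\tfrac12(\xi_k'g_k)\,T[\xi_k,\xi_k,\xi_j]+O(e_kh_k).$$

By (13), every term of (10) other than the one with $j=k+1$ is $O(h_ke_kw_{k+1,0})$. Since $M_k$ is regular, we obtain

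$$w_{k+1,n-1}=(1+O(h_k))\,\frac{\lambda_{k+1}\,|T[\xi_k,\xi_k,\xi_{k+1}]|}{2\,|\lambda_{k+1}-\lambda_k|}\;w_{k,0}\,w_{k+1,0}.\tag{14}$$

The coefficients in (13) and (14) are bounded above and away from zero on $\mathcal N$. Thus all $w_{k+1,j}$ are positive, and

$$\rho_{k+1,j}\le C\rho_{k,j+1}\quad(1\le j\le n-2),\qquad\rho_{k+1,n-1}\le C\rho_{k,1}\rho_{k,n},\qquad\rho_{k+1,n}\le C\rho_{k,1}.\tag{15}$$

In particular $h_{k+1}\le Ch_k$.

Now apply (15) for $n$ consecutive steps. The middle inequality gives $\rho_{k+s,n-1}\le Ch_k^2$ for $1\le s\le n$. The other two give $\rho_{k+n,j}\le C\rho_{k+j+1,n-1}$ for $j<n$, and $\rho_{k+n,n}\le C\rho_{k+1,n-1}$. Hence

$$h_{k+n}\le Ch_k^2.$$

Also $\|M_{k+1}-M_k\|\le Ch_k$ by (8). If $\delta$ is small enough, induction shows that $h_k\le C2^{-\lfloor k/n\rfloor}\delta$ and that $M_k$ never leaves $\mathcal N$. So (13) and (14) hold for all $k$, and $M_k$ converges in $\mathcal N$. Part (a) follows from (6) and (8), and (12) follows by iterating (13) and (14).

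To prove (b), follow the component along $\xi_k$. At time $k+1$ it is given by (14). The next $n-1$ steps multiply it by $(1+o(1))|1-\lambda_k/\lambda_{k+j}|$, $j=1,\dots,n-1$, after which it equals $(1+o(1))e_{k+n}$. The factor with $j=1$ cancels the eigenvalues in (14). This gives (11).

To prove (c), put $\ell_k=\log(1/e_k)$ and $y_k=(\ell_k,\dots,\ell_{k+n-1})'$. By (12), $y_{k+1}=Ly_k+O(1)$, where $L$ is the companion matrix of $t^n-t-1$. The root $\tau_n$ is simple. Any root with $|t|\ge\tau_n$ satisfies

$$|t|+1\le|t|^n=|t+1|,$$

and so is positive and equal to $\tau_n$. Thus $(L/\tau_n)^k$ converges. Since $\sum\tau_n^{-k}<\infty$, the sequence $\tau_n^{-k}y_k$ also converges. The limit of $\tau_n^{-k}\ell_k$ is positive by Theorem 1.

A nonterminating run with properties (a), (b) and (c) will be called *cyclic*. On such a run $D_k$ cycles asymptotically through $n$ different multiples of one matrix, and its condition number tends to a limit greater than one.

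COROLLARY 1. *Let $D_0$ be regular. There is an open set of starting points, with $x^*$ in its closure, from which Algorithm 1 is cyclic for every selection of the parameters.*

PROOF. Take $M^\circ=D_0$ in Theorem 2, and consider the open set on which $h(D_0,g_0)<\delta$. Let $\mathcal C$ be the open cone of vectors $u$ satisfying

$$0<|\xi_j(D_0)'u|<\delta\,|\xi_{j-1}(D_0)'u|\qquad(1\le j<n).$$

For $u\in\mathcal C$ and $x_0=\epsilon u$ we have $g_0=\epsilon u+O(\epsilon^2)$ and $w_n/w_{n-1}=O(\epsilon)$. Hence $x_0$ belongs to this open set for all small $\epsilon>0$.

The corollary allows adaptive parameters, including the proposal in [8, §7] to keep $\gamma_k$ as near to one as possible.

Nor would another formula in $D$, $p$ and $q$ help, if it must satisfy the requirement of [8] that $1/\gamma$ lie between the extreme eigenvalues of $\bar H^{1/2}D\bar H^{1/2}$ for every positive definite $\bar H$ with $\bar Hp=q$. To see this, normalize so that $D=I$, $p=(1,0,\dots,0)'$ and $q=(a,b')'$, and take

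$$\bar H=\begin{pmatrix}a&b'\\b&bb'/a+sI\end{pmatrix},\qquad s>0.$$

As $s\to\infty$ the smallest eigenvalue tends to $a=1/\gamma^1$. As $s\to0$ the largest tends to $a+b'b/a=1/\gamma^0$. The requirement therefore forces $\gamma$ into the class (1).

## 4. Typical Starting Points

The cone $\mathcal C$ is narrow, and one may suspect that cyclic runs are rare. We show that they are the rule. The reason is that the behavior of any fixed number of steps, as $x_0$ approaches the minimum along a ray, is governed by rational functions of the direction. These functions are determined by their values on $\mathcal C$.

THEOREM 3. *Let $D_0$ be regular, and let the sequences $\{\varphi_k\}$ and $\{\theta_k\}$ be fixed in advance. There is a nonzero polynomial $\pi$ on $E^n$ with the following property. For every compact set $\mathcal U$ on which $\pi$ does not vanish, there is $\epsilon_0>0$ such that Algorithm 1 is cyclic from $x_0=\epsilon u$ whenever $u\in\mathcal U$ and $0<\epsilon<\epsilon_0$.*

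*Consequently, the fraction of the ball $|x_0|\le\epsilon$ from which the order is exactly $\tau_n$ tends to one as $\epsilon\to0$.*

PROOF. Define integers $b_k$ by $b_0=\dots=b_{n-1}=1$ and $b_{k+n}=b_k+b_{k+1}$. As in the proof of Theorem 2(c), $b_{k+1}/b_k\to\tau_n$. Since $\tau_n^{n-1}<2$, we can fix $K$ such that

$$b_K<b_{K+1}<\dots<b_{K+n-1}<2b_K.\tag{16}$$

Let $\mathcal C$ be the cone in the proof of Corollary 1. For fixed $u\in\mathcal C$ and fixed $k$, (12) gives, as $\epsilon\downarrow0$,

$$|x_k|\asymp\epsilon^{b_k},\qquad w_j(M_k,g_k)\asymp\epsilon^{b_{k+j}}\quad(0\le j<n).\tag{17}$$

Below, $\Omega$ denotes the complement of the zero set of a nonzero polynomial in $u$. We shall shrink it finitely many times. Call a scalar, vector or matrix function $Y(\epsilon,u)$ *tame* if it is smooth on a neighborhood of $\{0\}\times\Omega$ and all its Taylor coefficients in $\epsilon$ at $\epsilon=0$ are rational functions of $u$ without poles in $\Omega$. Tameness is preserved by sums, products, and division by a tame scalar that does not vanish at $\epsilon=0$. We use the following fact.

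(∗) *Suppose that $Y$ is tame and that $|Y|\asymp\epsilon^b$ as $\epsilon\downarrow0$ for each $u\in\mathcal C\cap\Omega$, where $b\ge0$ is an integer. Then, after shrinking $\Omega$, $Y=\epsilon^b\tilde Y$ with $\tilde Y$ tame and $\tilde Y(0,u)\ne0$ on $\Omega$.*

Indeed, the coefficients of order less than $b$ vanish on the nonempty open set $\mathcal C\cap\Omega$, and hence identically. The coefficient of order $b$ does not, and we remove its zeros from $\Omega$. The quotient $\tilde Y$ is smooth by Taylor's theorem.

We claim that for each $k\le K$ the matrix $M_k$ is tame and positive definite at $\epsilon=0$, and that $x_k=\epsilon^{b_k}X_k$ with $X_k$ tame and $X_k(0,u)\ne0$. This is clear for $k=0$. Assume it for $k$, and omit the index.

The function $\Gamma(s,y)=\nabla f(sy)/s$ extends smoothly to $s=0$, with $\Gamma(0,y)=y$. Its Taylor coefficients in $s$ are polynomials in $y$. Thus $g=\epsilon^bG$, where $G=\Gamma(\epsilon^b,X)$ is tame. The line search determines $\beta$ from

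$$(MG)'\,\Gamma(\epsilon^b,X-\beta MG)=0.$$

At $\epsilon=0$ this equation reads $X'MX-\beta|MX|^2=0$. By the implicit function theorem $\beta$ is smooth. Its successive derivatives at $\epsilon=0$ are obtained from the preceding ones by polynomial operations and division by $|MX|^2$, so $\beta$ is tame.

It follows that $p/\epsilon^b$ and $q/\epsilon^b$ are tame. At $\epsilon=0$ they are equal and nonzero. The update (5) is homogeneous of degree zero in $(p,q)$, and its parameters do not depend on $(\epsilon,u)$. Hence $M_{k+1}$ is tame. At $\epsilon=0$ it results from a step with $A=0$, and so is positive definite. Finally, $x_{k+1}=\epsilon^b(X-\beta MG)$ is tame, and (17) and (∗) give the required factorization. This proves the claim.

For $u\in\mathcal C\cap\Omega$, the matrix $M_K(0,u)$ is regular by Theorem 2. Hence the rational function $\chi(M_K(0,u))$ is not identically zero. After shrinking $\Omega$, the matrix $M_K(0,u)$ is regular throughout $\Omega$.

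For $1\le j\le n$, let $\Delta_j$ be the Gram determinant of $g_K,M_Kg_K,\dots,M_K^{j-1}g_K$. It is tame. Let $\lambda_l$ be the eigenvalues of $M_K$ and $c_l$ the corresponding components of $g_K$. The Cauchy–Binet formula gives

$$\Delta_j=\sum_{|S|=j}\ \prod_{l\in S}c_l^2\prod_{\substack{l,m\in S\\l<m}}(\lambda_l-\lambda_m)^2\asymp(w_0\cdots w_{j-1})^2,\tag{18}$$

where $w_l=w_l(M_K,g_K)$. The last relation holds locally uniformly in $u\in\Omega$ for small $\epsilon$, because the eigenvalues of $M_K(0,u)$ are distinct.

By (17) and (18), $\Delta_j\asymp\epsilon^{2(b_K+\dots+b_{K+j-1})}$ on $\mathcal C\cap\Omega$. By (∗), the same is true locally uniformly on all of $\Omega$, after a last shrinking. Using (18) again, we find that $w_j\asymp\epsilon^{b_{K+j}}$ for $0\le j<n$. In view of (16), $h(M_K,g_K)\to0$ locally uniformly on $\Omega$.

Fix $u^\circ\in\Omega$. For $u$ near $u^\circ$ and small $\epsilon$, the pair $(M_K,g_K)$ satisfies the hypotheses of Theorem 2 with $M^\circ=M_K(0,u^\circ)$. Replacing $D_K$ by its multiple $M_K$ changes neither the later points nor the later matrices. Hence the run is cyclic. Let $\pi$ be the polynomial that defines the final $\Omega$. The first assertion follows by compactness.

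The zero set of $\pi$ has measure zero, so compact subsets of $\Omega$ fill an arbitrarily large fraction of the unit ball. This gives the second assertion.

By Proposition 2, Theorem 3 applies to almost every $D_0$ whenever $T\ne0$. This includes matrices arbitrarily close to the true inverse Hessian. The condition $T\ne0$ holds, for example, for the banana function of [8].

## 5. Comparison with the DFP Algorithm, and How Often to Scale

To compare the algorithms from the same starting points, we need an estimate for unscaled steps that makes no assumption on the search directions. As in [5] and [12], we measure the progress of the matrices by a determinant. The estimate also bears on the question raised in [8, §5] of how frequently one should scale. Put

$$\sigma_n=\max\left\{1+\frac1n,\ \max_{N\ge n}(N-n+2)^{1/N}\right\}.$$

THEOREM 4. *Let the eigenvalues of $D_0$ lie in $[1/\Lambda,\Lambda]$, and let $e_0$ be sufficiently small, depending only on $f$ and $\Lambda$.*

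(a) *If all steps are unscaled, the order is at least $\sigma_n$.*

(b) *If step $k$ is scaled exactly when $k$ is a multiple of a fixed $m\ge n$, the order is at least $(m-n+2)^{1/m}$.*

PROOF. (a) By Dixon's theorem we may take $\theta_k=1$. We may also assume that the errors occurring below are nonzero. Put $F_k=D_k-I$ and $r_k=e_{k+1}/e_k$. For $0<\eta\le1$, let $\Psi_k(\eta)$ be the determinant of the restriction of the form $\eta^2|y|^2+|F_ky|^2$ to the hyperplane orthogonal to $z_k$. Then $\Psi_k$ increases with $\eta$, and by Proposition 1,

$$\eta^{2(n-1)}\le\Psi_k(\eta)\le C.\tag{19}$$

We first prove that

$$r_k^2\,\Psi_{k+1}(\eta)\le C\eta^2\,\Psi_k(\eta)\qquad(e_k\le\eta\le1).\tag{20}$$

Let $P=I-z_kz_k'$ and $d=PF_kz_k$. For $\theta_k=1$ the update has the product form

$$D_{k+1}=(I-pq'/p'q)D_k(I-qp'/p'q)+pp'/p'q.$$

Together with (4) and (6), this gives

$$F_{k+1}=PF_kP+O(e_k),\qquad g_{k+1}=Pg_k+O(e_k^2).$$

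Since $PD_kg_k=0$, we have $PD_kPg_k=-(z_k'g_k)d$. Therefore

$$D_{k+1}g_{k+1}=-(z_k'g_k)d+O(e_k^2).$$

Here $|z_k'g_k|\asymp e_k$, and the left side is a multiple of $z_{k+1}$ with length comparable to $e_{k+1}$. Hence $d=sz_{k+1}+O(e_k)$ with $|s|\asymp r_k$. For $\eta\ge e_k$ and all $y\in E^n$, it follows that

$$\eta^2|y|^2+|F_{k+1}y|^2+r_k^2(z_{k+1}'y)^2\le C\left[\eta^2|y|^2+|PF_kPy|^2+(d'y)^2\right].$$

The form in brackets equals $\eta^2|y|^2+|F_kPy|^2$, whose determinant is $\eta^2\Psi_k(\eta)$. The form on the left has determinant $\det(\eta^2I+F_{k+1}^2)+r_k^2\Psi_{k+1}(\eta)$. This proves (20).

Take $\eta=e_j$ in (20), multiply over $k=j,\dots,j+N-1$, and use (19). The result is

$$e_{j+N}\le C^Ne_j^{\,N-n+2}.\tag{21}$$

Since $e_k$ decreases to zero, the order is at least $(N-n+2)^{1/N}$ for each $N\ge n$.

Next put $\psi_k=\Psi_k(e_k)/e_k^{2(n-1)}\ge1$. Taking $\eta=e_k$ in (20), and using $\Psi_{k+1}(e_{k+1})\le\Psi_{k+1}(e_k)$, we get $\psi_{k+1}\le Ce_k^2r_k^{-2n}\psi_k$. Multiplying these inequalities and using (19) gives

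$$e_k^n\le C^{k+1}e_0\prod_{j<k}e_j$$

for some $C>1$. If $e_0\le C^{-n-1}$, the numbers $\ell_k=-\log(Ce_k)$ are positive and satisfy $n\ell_k\ge\sum_{j<k}\ell_j$. These sums therefore grow by at least the factor $1+1/n$ per step, and the order is at least $1+1/n$.

(b) Let $j$ be a multiple of $m$. Since $U^\theta(\gamma D,p,q)=\gamma U^\theta(D,p,q)$, the points $x_j,\dots,x_{j+m}$ are those of an unscaled run started with the matrix $\gamma_jD_j=M_j/\mu_j$. By Proposition 1, its eigenvalues lie in $[1/(4\Lambda^2),4\Lambda^2]$. Hence (21) holds with $N=m$ and a constant independent of $j$, and the result follows.

COROLLARY 2. *Let $n\ge3$, let $D_0$ be regular, and let $x_0$ be a point sufficiently close to $x^*$ from which Algorithm 1 is cyclic. Let $k_S(\varepsilon)$ and $k_D(\varepsilon)$ be the numbers of steps that Algorithm 1 and the DFP algorithm need to reach $e_k\le\varepsilon$ from $(x_0,D_0)$. Then*

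$$\liminf_{\varepsilon\to0}\frac{k_S(\varepsilon)}{k_D(\varepsilon)}\ge\frac{\log\sigma_n}{\log\tau_n}>1,\tag{22}$$

*and $\log\sigma_n/\log\tau_n\ge(1-o(1))\log_2n$ as $n\to\infty$.*

PROOF. By Theorems 2 and 4,

$$k_S=\frac{\log\log(1/\varepsilon)}{\log\tau_n}+O(1),\qquad k_D\le\frac{\log\log(1/\varepsilon)}{\log\sigma_n}+O(1).$$

For $n=3$, the inequality $(4/3)^3>4/3+1$ shows that $\sigma_3>\tau_3$. For $n\ge4$, take $N=n+2$. By (3),

$$\sigma_n\ge4^{1/(n+2)}\ge2^{1/(n-1)}>\tau_n.$$

Finally, $N=n+\lceil n/\log n\rceil$ gives $\log\sigma_n\ge(1-o(1))(\log n)/n$, whereas $\log\tau_n<(\log2)/(n-1)$.

The same two choices of $m$ can be made in Theorem 4(b). For $n\ge4$, scaling once every $n+2$ steps gives an order greater than $\tau_n$. Scaling once every $n+\lceil n/\log n\rceil$ steps gives the gain $(1-o(1))\log_2n$. Table 1 lists some values of the bound (22), computed from the formulae above.

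TABLE 1. *Orders of Convergence*

| $n$ | 3 | 6 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| SSVM on cyclic runs, exactly $\tau_n$ | 1.325 | 1.135 | 1.076 | 1.036 | 1.014 |
| DFP, at least $\sigma_n$ | 1.333 | 1.196 | 1.139 | 1.086 | 1.045 |
| $\log\sigma_n/\log\tau_n$ | 1.02 | 1.42 | 1.78 | 2.33 | 3.15 |

## 6. Conclusions

For exact line search near a minimum with positive definite Hessian and nonzero third derivative, the exchange of Property 1 for Property 2 has the following consequences.

(1) The order guaranteed by the SSVM algorithms is $\tau_n$. No rule for selecting $\varphi_k$ and $\theta_k$ improves this guarantee.

(2) For parameters fixed in advance and almost every initial matrix, $\tau_n$ is the actual order from a set of starting points of density one at the minimum. By (3), doubling the number of correct digits then takes more than $n-1$ steps asymptotically.

(3) On these runs the condition number tends to a limit greater than one, and the step sizes approach a cycle of length $n$.

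(4) The resulting disadvantage relative to the DFP algorithm grows at least logarithmically with $n$. Occasional scaling secures the same logarithmic gain.

These results describe the final phase of the iteration. They do not conflict with the experiments of [8], which concern moderate accuracy from distant starting points. They also do not apply to the quartic function used there, whose Hessian vanishes at the minimum. In the final phase, however, the importance of Property 1 increases with the number of variables.

Two questions remain open. We have not shown that the exceptional starting points in a fixed neighborhood of the minimum have measure zero. Nor have we extended Theorem 3, as distinct from Corollary 1, to parameters selected adaptively.
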